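\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tZ}{\widetilde{\mathbf{Z}}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\mg}{\overline{\nabla}}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\rot}{\operatorname{rot}}

\title{Fixed-load convergence of BDDC preconditioners for divergence free virtual element discretizations of the Stokes equations}
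\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing domain decomposition by constraints (BDDC) has been applied to divergence free virtual elements for the two-dimensional Stokes equations with two coarse spaces. Besides the vertices, one has a normal flux per subdomain edge, and the other has both velocity averages. They satisfy the same condition number bound. We show that they behave very differently when the load is fixed and the number $N$ of subdomains, of size $H$, tends to infinity. We take constant viscosity, shape regular subdomains with straight edges and bounded $H/h$, and we measure the velocity error in the energy norm. With both averages, the error after one conjugate gradient step tends to zero for every square integrable load. For smooth solutions it is $O(H)$, and two more constraints per edge make it $O(H^2)$. With the flux alone, on square subdomains with a periodic mesh, reaching any positive power of $H$ takes of the order of $\log N$ steps, for every load whose curl is nonzero and compactly supported. The lower bound is part of a dichotomy for all periodic configurations, decided by a family of symmetric matrices indexed by a direction. Under threefold rotational symmetry, a fixed number of steps gives a vanishing error even with the flux alone.
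\end{abstract}

\section{Introduction}

The BDDC preconditioner \cite{Do} replaces a discrete problem by one in which only a few primal unknowns are continuous between subdomains, and then averages the result. Li and Widlund \cite{LW} adapted it to the Stokes equations. They showed that the preconditioned conjugate gradient method (PCG) can be used if the flux through each subdomain edge is primal.

For the virtual element method (VEM), BDDC was first analyzed in the scalar case \cite{BPP}. Bevilacqua and Scacchi \cite{BS} treated the divergence free Stokes elements of \cite{BLV}, and obtained a condition number bound independent of $N$ and polylogarithmic in $H/h$. Later work covers three dimensions \cite{BDZS} and adaptive coarse spaces \cite{BKL}.

Two coarse spaces with edge constraints are compared in \cite{BS}. The minimal one consists of the vertices and one flux per edge. The enriched one, chosen because it is easy to implement, has both velocity averages on each edge. The theory does not distinguish them, but the experiments do. On quadrilateral meshes with $H/h=4$ and $N=64,\,256,\,1024$, the minimal space takes $13,\,16,\,16$ iterations and the enriched one takes $10,\,9,\,8$ \cite[Tables 3 and 4]{BS}. The load is the same in all these runs. This suggests a question: \emph{what does the tangential average change when the load is fixed and $N\to\infty$?}

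Let $e_m$ be the energy norm of the algebraic velocity error after $m$ PCG steps, from a zero initial guess on the interface. For constant viscosity and the weights of \cite{BS}, we prove the following.
\begin{itemize}
\item If the moments $\int_e v\otimes n$ are primal, then $e_1\le C\kappa H$ when the velocity is in $H^2$, where $\kappa$ is the largest eigenvalue (Theorem \ref{thm:one}). On straight edges this is the enriched space. With first moments as well, and smoother data, $e_1\le C\kappa H^2$. For bounded $H/h$ this is the order of the discretization error of the quadratic elements used in \cite{BS}.
\item With the minimal space, one application of the preconditioner leaves a fixed fraction of the solution as $H\to0$. This holds for every load and all shape regular partitions with straight edges (Theorem \ref{thm:min}).
\item For periodic configurations with bounded $\kappa$ there are only two possibilities (Theorem \ref{thm:main}). Either $e_{m_0}\to0$ for a fixed $m_0$ and all loads, or else, for every load with nonzero compactly supported curl, there is $q>0$ such that $e_m\ge q^{m+1}$ as long as $q^{m+1}\ge H$.
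\item With the minimal space, square subdomains belong to the second case whatever the periodic mesh. Configurations with threefold rotational symmetry belong to the first (Proposition \ref{prop:cases}).
\end{itemize}

The lower bounds that we know for substructuring methods concern condition numbers as $H/h$ grows \cite{Br,BrS}. The local Fourier analysis of \cite{BHM} computes BDDC spectra for the Laplacian on periodic grids. We are not aware of earlier results on the error at a fixed load as $N\to\infty$. The ideas we borrow are the following. We write BDDC in the operator form of \cite{MS}. The short proof of Theorem \ref{thm:one} reads one BDDC step as a nonconforming method with a moment preserving smoother, as in \cite{VZ,KVZ}; edge averages have the same role in the multiscale method of \cite{LLL}. The periodic analysis applies two-scale expansions \cite{BLP} to the preconditioner. That a difference in anisotropy between an operator and its preconditioner produces an interval of spectrum is known for differential operators \cite{GNS}. The main work here is to turn such an interval into a lower bound for a prescribed load, on a bounded domain, over $\log N$ iterations.

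Sections 2 and 3 recall the continuous and discrete problems, and Section 4 describes the preconditioner. Section 5 contains the estimates for general partitions and Section 6 the dichotomy. In Section 7 we decide which alternative holds in the main examples, and Section 8 concludes.

\section{Continuous problem}

Let $\Omega\subset\R^2$ be a bounded, simply connected Lipschitz polygon, and normalize the viscosity to one. Let $\bZ$ be the space of divergence free fields in $[H^1_0(\Omega)]^2$. For a fixed load $f\in[L^2(\Omega)]^2$, the Stokes velocity $u\in\bZ$ satisfies
\[
(\nabla u,\nabla v)=(f,v)\qquad\text{for all }v\in\bZ .
\]
We write $(\nabla v)_{ab}=\partial_bv_a$, $\xi^\perp=(\xi_2,-\xi_1)$ and $\curl\psi=(\nabla\psi)^\perp$. The fields $\curl\psi$ with $\psi\in C_c^\infty(\Omega)$ are dense in $\bZ$. The curl of the load is the distribution $\rot f:\psi\mapsto(f,\curl\psi)$.

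\section{Virtual element discretization}

Fix a degree $k\ge2$. As in \cite{BS}, we use polygonal meshes of size $h$ whose elements $K$, of diameter $h_K$, satisfy:
\begin{itemize}
\item \textbf{(A1)} $K$ is star-shaped with respect to a disk of radius at least $ch_K$;
\item \textbf{(A2)} distinct vertices of $K$ are at least $ch_K$ apart;
\item \textbf{(A3)} $h_K\ge ch$.
\end{itemize}
We need the following facts from \cite{BLV}. The local velocity space $\mathbf V_h^K\subset[H^1(K)]^2$ contains $[\PP_k(K)]^2$, and its traces are the continuous piecewise polynomials of degree $k$ on $\partial K$. The reduced space used in \cite{BS} consists of the fields in $\mathbf V_h^K$ with constant divergence. Its degrees of freedom are the trace and, for $k>2$, some interior moments. The symmetric local forms satisfy
\begin{equation}\label{eq:cons}
a_h^K(\pi,v)=(\nabla\pi,\nabla v)_K,\qquad c|v|_{1,K}^2\le a_h^K(v,v)\le C|v|_{1,K}^2
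\end{equation}
for $\pi\in[\PP_k(K)]^2$ and $v\in\mathbf V_h^K$. We put $a_h=\sum_Ka_h^K$ and $\|v\|^2=a_h(v,v)$, also for discontinuous fields. For a union $O$ of elements, $a_h^O$ and $\|\cdot\|_O$ denote the sums over $O$. Sobolev norms always carry their index.

Let $\bZ_h\subset\bZ$ be the space of conforming divergence free virtual fields, and let $f_h$ be the elementwise $L^2$ projection of $f$ onto $[\PP_{k-2}]^2$. In both the full and the reduced scheme, the velocity $u_h\in\bZ_h$ solves $a_h(u_h,v)=(f_h,v)$ for all $v\in\bZ_h$. Poincar\'e's inequality gives
\begin{equation}\label{eq:load}
|(f-f_h,v)|\le Ch\|f\|_0|v|_1 .
\end{equation}
The error analysis of \cite[Section 4]{BLV}, whose interpolation estimates hold for all orders up to $k$, gives
\begin{equation}\label{eq:conv}
|u-u_h|_1\le Ch^r\big(|u|_{r+1}+|f|_{r-1}\big),\qquad r=1,2 .
\end{equation}
By density, the same analysis gives $|u-u_h|_1\to0$ for every $f\in[L^2(\Omega)]^2$.

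For an $H^1$ field whose trace on the mesh skeleton is continuous, let $I_h$ be the interpolant in the reduced space that matches the vertex values, the moments up to degree $k-2$ on mesh edges, and the interior moments. It is a local projection and preserves fluxes. Hence it maps divergence free fields to divergence free fields.

\section{Construction of the BDDC preconditioner}

\subsection{Domain decomposition and coarse spaces}

The domain is split into $N$ subdomains $\Omega_i$. The interface consists of \emph{edges}, which are polygonal arcs shared by two subdomains. Their endpoints, the \emph{vertices}, lie on $\partial\Omega$ or belong to at least three subdomains. We always assume (S1), and we assume (S2) only where stated.
\begin{itemize}
\item \textbf{(S1)} Each $\Omega_i$ is a simply connected Lipschitz polygon made of elements, with diameter at most $CH$ and area at least $cH^2$.
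\item \textbf{(S2)} The edges are straight, and they are the interior edges of a polygonal mesh $\{\Omega_i\}$ satisfying (A1)--(A3).
\end{itemize}
On an edge $e$ between $\Omega_i$ and $\Omega_j$, let $n$ be the unit normal pointing out of $\Omega_i$, and let $[v]=v_i-v_j$.

\begin{definition}
A \emph{coarse space} assigns to each edge $e$ a linear space of primal functionals of the trace on $e$, containing the endpoint values and the flux $\int_ev\cdot n$. The minimal coarse space $\cC_0$ is spanned by these. For $r=1,2$, the space $\cC_r$ is spanned by the endpoint values and the entries of
\[
\int_e q\,v\otimes n\,ds,\qquad q\in\PP_{r-1}(\R^2).
\]
A trace on $e$ is an \emph{admissible jump} if all primal functionals vanish on it.
\end{definition}

\begin{remark}
On a straight edge, $\cC_r$ has $2r$ edge constraints and $\cC_1$ is the enriched space of \cite{BS}. On a bent edge the two averages $\int_ev\,ds$ do not determine the flux, whereas $\cC_1$ always contains it, as the trace of a matrix.
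\end{remark}

\subsection{The preconditioned operator}

Let $\bZ^{(i)}$ be the space of divergence free virtual fields on $\Omega_i$ that vanish on $\partial\Omega_i\cap\partial\Omega$. Let $\tZ\subset\prod_i\bZ^{(i)}$ consist of the fields whose jumps are all admissible. The form $a_h$ is an inner product on $\tZ$, and adjoints refer to it.

An admissible jump $g$ on $e$ has zero flux and vanishes at the endpoints. There is therefore a field $w^{e,g}\in\tZ$ of least energy with trace $g/2$ on $e$ from $\Omega_i$, trace $-g/2$ from $\Omega_j$, and zero traces on all other edges. It is supported in these two subdomains. Define
\begin{equation}\label{eq:E}
Pv=\sum_e w^{e,[v]},\qquad E=I-P,\qquad T=EE^*|_{\bZ_h},\qquad \kappa=\|T\|=\|E\|^2 .
\end{equation}
Then $E$ is a projection of $\tZ$ onto $\bZ_h$ that averages the traces. We have $\|P\|\le\|E\|$, since complementary nontrivial projections have equal norms \cite{Sz}. For $v\in\bZ_h$ we have $E^*v=v-P^*v$, with $P^*v$ orthogonal to $\bZ_h$. Thus
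\begin{equation}\label{eq:T}
(I-T)v=EP^*v,\qquad a_h((T-I)v,v)=\|P^*v\|^2 .
\end{equation}

Let $\bZ_I\subset\bZ_h$ be the fields that vanish on the interface. Let $u_I$ be the orthogonal projection of $u_h$ onto $\bZ_I$, which static condensation computes, and put $\bar u_h=u_h-u_I$. From $\|u_I\|^2=(f_h,u_I)$ and Friedrichs' inequality,
\begin{equation}\label{eq:uI}
\|u_I\|\le CH\|f\|_0 .
\end{equation}

The algorithm of \cite{LW,BS} applies PCG to the interface saddle-point matrix $\widehat S$, with preconditioner $M^{-1}=\widetilde R_D^T\widetilde S^{-1}\widetilde R_D$. Here $\widetilde S$ is assembled only at the primal unknowns, and $\widetilde R_D^T$ averages the other interface velocities with weights $1/2$. We start from zero, and denote by $e_m$ the distance in $\|\cdot\|$ between $u_h$ and the velocity recovered from the $m$-th iterate.

\begin{lemma}\label{lem:cg}
The operator $T$ is the identity on $\bZ_I$, and
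\begin{equation}\label{eq:em}
e_m=\min\big\{\|\Phi(T)\bar u_h\|:\ \Phi\in\PP_m(\R),\ \Phi(0)=1\big\}.
\end{equation}
No other vector in the same Krylov space has a smaller velocity error.
\end{lemma}

\begin{proof}
The range of $P$ is orthogonal to $\bZ_I$, so $P^*=0$ on $\bZ_I$ and the first claim follows from \eqref{eq:T}.

The orthogonal complements of $\bZ_I$ in $\bZ_h$ and in $\tZ$ consist of discrete Stokes extensions. Taking traces identifies them with the continuous and the partially assembled interface velocities that have no net flux out of any subdomain. These are the velocity parts of the benign spaces of \cite{BS}. The Schur complement form becomes $a_h$, the average becomes $E$, and the interface solution becomes $\bar u_h$.

Let $(w,p_0)$ be benign. The velocity $\widetilde w$ of $\widetilde S^{-1}\widetilde R_D\widehat S(w,p_0)$ is benign. It satisfies $a_h(\widetilde w,v)=a_h(w,Ev)$ for all benign $v$, because the subdomain pressures do no work on $v$ or $Ev$. Hence $\widetilde w=E^*w$, and the velocity of $M^{-1}\widehat S(w,p_0)$ is $Tw$. For the same reason the pressures drop out of the PCG coefficients. The velocity iterates are thus the conjugate gradient iterates for $T$, which minimize the error in $\|\cdot\|$.
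\end{proof}

Under (S2), the estimate of \cite[Theorem 5.1]{BS} for $\cC_0$ reads, for fixed $k$,
\begin{equation}\label{eq:kappa}
\kappa\le C\big(1+\log(Hk^2/h)\big)^2 .
\end{equation}
Further constraints restrict $E$ to a smaller space, so \eqref{eq:kappa} holds for every coarse space.

\section{Theoretical estimates for general partitions}

\begin{theorem}\label{thm:one}
Let the coarse space contain $\cC_r$, with $r=1$ or $2$. Then
\begin{equation}\label{eq:one}
e_1\le\|(I-T)u_h\|\le\kappa\,\inf_\pi\|u_h-\pi\|,
\end{equation}
where $\pi$ ranges over the fields that are polynomials of degree $r$ on each subdomain. If $u\in[H^{r+1}(\Omega)]^2$ and $f\in[H^{r-1}(\Omega)]^2$, then
\[
e_1\le C\kappa H^r\big(\|u\|_{r+1}+|f|_{r-1}\big),
\]
with $C$ independent of $H$ and $h$. If $\kappa$ stays bounded, then $e_1\to0$ as $H\to0$ for every $f\in[L^2(\Omega)]^2$.
\end{theorem}

\begin{proof}
Let $v\in\tZ$ and $w=Pv$. On $\Omega_i$ we can write $\Delta\pi=\nabla s$ with $s\in\PP_{r-1}$, because $\Delta\pi$ is constant, and zero if $r=1$. By \eqref{eq:cons} and $\operatorname{div}w=0$,
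\[
a_h^{\Omega_i}(\pi,w)=\int_{\partial\Omega_i}(\nabla\pi-sI):(w\otimes n_i)\,ds ,
\]
where $n_i$ is the outer normal. This vanishes, since $w=\pm[v]/2$ on each edge and $w=0$ on $\partial\Omega$. Therefore $a_h(P^*u_h,v)=a_h(u_h-\pi,Pv)$, and $\|P^*u_h\|\le\sqrt\kappa\,\|u_h-\pi\|$. Now \eqref{eq:one} follows from \eqref{eq:T} and from Lemma \ref{lem:cg} with $\Phi(\lambda)=1-\lambda$.

Next, $\|u_h-\pi\|^2\le C|u-u_h|_1^2+C\sum_i|u-\pi|_{1,\Omega_i}^2$. Extend $u$ to the plane and approximate it on disks of radius $CH$ containing the subdomains. By (S1) these disks have bounded overlap. The Bramble--Hilbert lemma and \eqref{eq:conv} give the rate, and density gives the last claim.
\end{proof}

The minimal space does not control the work of the tangential tractions. The next result shows that no shape regular choice of straight edges makes this work negligible.

\begin{theorem}\label{thm:min}
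Let (S2) hold and let the coarse space be $\cC_0$. There is $c>0$, independent of $f$ and of $H/h$, such that for every $f\in[L^2(\Omega)]^2$
\[
\liminf_{H\to0}\|(I-T)u_h\|\ge c\,|u|_1 .
\]
\end{theorem}

\begin{proof}
Let $G_i$ be the mean of $\nabla u$ on $\Omega_i$, which is trace free, and let $\pi=G_ix$ on $\Omega_i$. Then $\|u_h-\pi\|\to0$ and $H^2\sum_e|G_i-G_j|^2\to0$, as one sees by approximating $u$ with smooth fields. Put
\[
s_e=\tfrac12\,n^\perp\cdot(G_i+G_j)n,\qquad \Theta^2=\sum_e|e|^2s_e^2 .
\]
Let $\beta_e$ be the quadratic bubble on $e$ with mean one. The jump $g=\beta_en^\perp$ is admissible; write $w^e=w^{e,g}$. The energy of a discrete Stokes extension is bounded by the squared $H^{1/2}$ seminorm of its trace \cite[Lemma 5.2]{BS}, uniformly under (S2). Hence $\|w^e\|\le C$. By \eqref{eq:cons}, $a_h(\pi,w^e)=|e|s_e$. The field $w=\sum_e|e|s_ew^e$ thus satisfies $Pw=w$, $\|w\|\le C\Theta$ and $a_h(\pi,w)=\Theta^2$. It follows that
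\begin{equation}\label{eq:theta}
\Theta\le C\big(\|P^*u_h\|+\|u_h-\pi\|\big).
\end{equation}

Each subdomain has perimeter at most $CH$ and area at least $cH^2$. So two of its sides have normals $n,n'$ forming an angle $\theta$ with $|\sin\theta|\ge c$. For a trace free matrix $G$, the form $S(\xi,\xi')=\xi^\perp\cdot G\xi'$ is symmetric, and
\[
S(n,n)S(n',n')-S(n,n')^2=\sin^2\theta\,\det G .
\]
Using $S(n,n')^2\le S(n,n')^2/\sin^2\theta$, we obtain
\[
c|G|^2\le S(n,n)^2+S(n',n')^2+S(n,n')^2\le C\big(S(n,n)^2+S(n',n')^2\big)-\det G .
\]
Take $G=G_i$, multiply by $|\Omega_i|$, and sum over the subdomains that do not touch $\partial\Omega$. The left side tends to $c|u|_1^2$. The determinant term tends to $\int_\Omega\det\nabla u$, which vanishes for every field in $[H_0^1(\Omega)]^2$. The other terms sum to at most $C\Theta^2+o(1)$. By \eqref{eq:theta}, $\liminf\|P^*u_h\|\ge c|u|_1$. We conclude with $\|P^*u_h\|^2\le\|(I-T)u_h\|\,\|u_h\|$, which follows from \eqref{eq:T}.
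\end{proof}

Theorem \ref{thm:min} concerns only the polynomial $1-\lambda$. PCG might still remove the defect with a better polynomial of bounded degree. We now determine when it does, in the periodic case.

\section{Theoretical estimates for periodic partitions}

A \emph{reference configuration} is a mesh of $\R^2$, with local forms, a partition into subdomains and a coarse space, all invariant under a lattice $\Lambda=\mathbb Zl_1+\mathbb Zl_2$. Let $Y$ be a union of subdomains, one from each translation class, normalized so that $|Y|=1$.

\begin{ass}\label{ass:per}
The parameter $H$ runs through a sequence tending to zero, and $\kappa\le\kappa_0$. For each compact subset of $\Omega$ and all small $H$, the subdomains that meet it, with their meshes, forms and primal functionals, are those of a fixed reference configuration scaled by $H$.
\end{ass}

The standard weak scalability test, with the same mesh on each of $N$ square subdomains, satisfies this assumption by \eqref{eq:kappa}. In this section, constants may depend on the reference configuration, and hence on $H/h$.

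\subsection{The cell matrices}

Let $\tZ_\infty$ be the analogue of $\tZ$ for the reference configuration, with no condition at infinity. The operators $E$ and $P$ act on it and commute with lattice translations. If $Y'$ contains all subdomains that touch $Y$, then
\begin{equation}\label{eq:Eloc}
\|Ev\|_Y\le C\|v\|_{Y'} .
\end{equation}
Indeed, both sides are seminorms on a finite dimensional space. If the right side is zero, the jumps on the edges of $Y$ are constant and vanish at the vertices, so $Ev=v$ on $Y$.

Let $\tX$ be the space of fields in $\tZ_\infty$ with periodic broken gradient, modulo constants, and let $X$ be its conforming subspace. They are finite dimensional. We give them the inner product $\langle\cdot,\cdot\rangle=a_h^Y$, with norm $|\cdot|$. Let $\tX_0$ and $X_0$ be the subspaces of periodic fields.

For $V\in\tX$ and $l\in\Lambda$, the field $V(\cdot+l)-V$ is constant, by continuity at the vertices. Hence there is a unique matrix $\mg V$ such that $V-(\mg V)x$ is periodic. Since $PV$ is periodic and $EV$ is conforming,
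\begin{equation}\label{eq:mean}
\mg V=\mg EV=\int_Y\nabla EV .
\end{equation}
In particular $\mg V$ lies in the space $\MM$ of trace free matrices. We identify $G\in\MM$ with the field $Gx$. Then $\tX=\MM\oplus\tX_0$ and $X=\MM\oplus X_0$. By \eqref{eq:cons}, $\langle G,G'\rangle=G:G'$ and
\begin{equation}\label{eq:patch}
\langle G,V\rangle=\sum_e\int_e[V]\cdot Gn\,ds\qquad\text{for }V\in\tX_0 ,
\end{equation}
where the sum has one edge from each translation class. So $\MM$ is orthogonal to $X_0$, but not necessarily to $\tX_0$.

Let $\chi:\MM\to\tX_0$ be the orthogonal projection, and let $E_0:\tX_0\to X$ be the restriction of $E$. Define
\[
\mathbb A=(I-\chi)^*(I-\chi):\MM\to\MM,\qquad R=E(I-\chi):\MM\to X,\qquad T_0=E_0E_0^*:X\to X .
\]
Then $\mathbb A$ is positive definite, $RG-G\in X_0$, and $T_0$ has range $X_0$ and kernel $\MM$.

\begin{definition}
For a unit vector $\omega$, put
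\[
G_\omega=\omega^\perp\otimes\omega,\qquad z_\omega=RG_\omega,\qquad d_\omega=\mathbb AG_\omega:G_\omega=1-|\chi G_\omega|^2>0 .
\]
The \emph{cell matrix} in the direction $\omega$ is the symmetric operator on $X$ given by
\[
T_\omega V=T_0V+d_\omega^{-1}\langle V,z_\omega\rangle z_\omega .
\]
The configuration is \emph{isospectral} if the characteristic polynomial of $T_\omega$ does not depend on $\omega$.
\end{definition}

\begin{lemma}\label{lem:iso}
The configuration is isospectral if and only if $d_\omega$ and all the numbers $\langle T_0^jz_\omega,z_\omega\rangle$, $j\ge0$, are independent of $\omega$.
\end{lemma}

\begin{proof}
We have $\det(\lambda-T_\omega)=\det(\lambda-T_0)\,(1-\sigma_\omega(\lambda))$, where
\[
\sigma_\omega(\lambda)=d_\omega^{-1}\langle(\lambda-T_0)^{-1}z_\omega,z_\omega\rangle .
\]
The projection of $z_\omega$ onto $\ker T_0$ is the unit vector $G_\omega$, so the residue of $\sigma_\omega$ at zero is $d_\omega^{-1}$. Its Laurent coefficients at infinity, which determine it, are $d_\omega^{-1}\langle T_0^jz_\omega,z_\omega\rangle$.
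\end{proof}

\subsection{The preconditioner on slowly modulated fields}

Write $D\psi=\nabla\curl\psi$, let $D^*$ be the formal adjoint of $D$, and put $L=D^*\mathbb AD$. For a function $g$ of one variable and $S\in\MM$,
\begin{equation}\label{eq:ridge}
D\big(g(\omega\cdot x)\big)=g''G_\omega,\qquad D^*\big(g(\omega\cdot x)S\big)=g''\,S:G_\omega,\qquad L\big(g(\omega\cdot x)\big)=d_\omega g^{(4)} .
\end{equation}

Fix a compact set $\cK\subset\Omega$. In this subsection, the constants and the required smallness of $H$ may depend on $\cK$, but not on the functions supported in it.

\begin{definition}
A \emph{profile} is a smooth function $U:\R^2\to\tX$, supported in $\cK$, such that $\mg U=D\psi$ for a smooth function $\psi$ supported in $\cK$. We call $\psi$ its stream function.
\end{definition}

Note that $\|\psi\|_{C^3}\le C\|U\|_{C^1}$. For a field $v$ on $\Omega$ and $l\in\Lambda$, set $v^l(y)=H^{-1}v(H(y+l))$. Then $a_h^{H(l+Y)}(v,w)=H^2a_h^Y(v^l,w^l)$. The sums over $l$ in the estimates below involve only the $O(H^{-2})$ lattice points with $\operatorname{dist}(Hl,\cK)\le CH$. For any fixed finite union $Y'$ of reference subdomains, the Cauchy--Schwarz inequality gives
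\begin{equation}\label{eq:sum}
H^2\sum_l\|v^l\|_{Y'}\le C\|v\| .
\end{equation}

\begin{lemma}\label{lem:J}
Let Assumption \ref{ass:per} hold. There is a linear map $J=J_H$ from profiles to $\tZ$, which sends $X$-valued profiles to $\bZ_h$, such that $J(D\psi)=I_h\curl\psi$ and
\begin{gather}
\|(JU)^l-U(Hl)\|_{Y'}\le CH\|U\|_{C^1},\qquad \|JU\|\le C\|U\|_{C^1},\label{eq:J1}\\
\|JU-\curl\psi\|_0+\|EJU-JEU\|\le CH\|U\|_{C^1}.\label{eq:J2}
\end{gather}
\end{lemma}

\begin{proof}
We first show that each $V\in\tX_0$ has a representative $\sum_{l\in\Lambda}b(\cdot-l)$, where $b\in\tZ_\infty$ has compact support and is conforming if $V\in X_0$. If $V\in X_0$, its representative with zero mean equals $\curl\psi_V$ for a periodic $\psi_V\in H^2_{\rm loc}(\R^2)$. Take $\vartheta\in C_c^\infty(\R^2)$ with $\sum_l\vartheta(\cdot-l)=1$, and put $b=I_h\curl(\vartheta\psi_V)$ on the reference mesh. The translates of $b$ sum to $I_hV=V$. In general $V=EV+PV$ with $EV\in X_0$, and $PV$ has the required form by \eqref{eq:E}.

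Choose a basis $\{V_a\}$ of $\tX_0$ that extends a basis of $X_0$, with corresponding fields $b_a$. For $U=D\psi+\sum_a\eta_aV_a$, define
\[
JU=I_h\curl\psi+H\sum_a\sum_{l\in\Lambda}\eta_a(Hl)\,b_a(\cdot/H-l).
\]
On $Y'$, the field $(\curl\psi)^l$ differs uniformly by $O(H\|\psi\|_{C^3})$ from an affine field with gradient $D\psi(Hl)$. The interpolant reproduces affine fields and is bounded on continuous fields. After rescaling, the second term of $JU$ is
\[
\sum_a\sum_{l'}\eta_a(H(l+l'))\,b_a(\cdot-l').
\]
Only boundedly many $l'$ contribute on $Y'$, and for these $\eta_a(H(l+l'))=\eta_a(Hl)+O(H\|U\|_{C^1})$. This proves the first bound in \eqref{eq:J1}, and the second follows by summing over $l$.

The same description shows that $(JU-\curl\psi)^l$ is $O(\|U\|_{C^1})$ in $L^2(Y)$, which gives the $L^2$ bound in \eqref{eq:J2}. Finally, $EU$ is a profile by \eqref{eq:mean}, and
\[
(EJU-JEU)^l=E\big((JU)^l-U(Hl)\big)+\big(EU(Hl)-(JEU)^l\big).
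\]
Apply \eqref{eq:Eloc} and \eqref{eq:J1}, and sum over $l$.
\end{proof}

Let $\mathbf W$ be the product of the spaces $\bZ^{(i)}$ over all reference subdomains. A linear functional on $\mathbf W$ is \emph{local} if it depends on finitely many factors.

\begin{lemma}\label{lem:sbp}
Let Assumption \ref{ass:per} hold, and let $\rho$ be a local functional that vanishes on all fields in $\tZ_\infty$ with periodic gradient. For every $\eta\in C^1$ supported in $\cK$, every $v\in\tZ$ and small $H$,
\[
\Big|H^2\sum_l\eta(Hl)\,\rho(v^l)\Big|\le C_\rho H\|\eta\|_{C^1}\|v\| .
\]
\end{lemma}

\begin{proof}
The fields in $\tZ_\infty$ with periodic gradient form the common kernel of two families of local functionals. The first consists of the primal functionals of the jumps. The second consists of
\[
v\mapsto a_h^{\Omega_i}\big(v(\cdot+l_j)-v,\,w\big),\qquad j=1,2,\quad w\in\bZ^{(i)} .
\]
Since $\mathbf W$ is the full algebraic dual of the space of local functionals, $\rho$ is a finite linear combination of members of these families. For small $H$, the finitely many jump terms vanish on $v^l$ whenever $Hl\in\cK$. For such $l$ we get
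\[
\rho(v^l)=\sum_{j=1}^2\rho_j\big(v^{l+l_j}-v^l\big),\qquad\text{where }|\rho_j(w)|\le C\|w\|_{Y'}
\]
for fixed functionals $\rho_j$ and a fixed $Y'$. Summation by parts turns the sum in the statement into
\[
H^2\sum_{j,l}\big(\eta(H(l-l_j))-\eta(Hl)\big)\rho_j(v^l),
\]
and \eqref{eq:sum} completes the proof.
\end{proof}

The operator $T$ is nonlocal, because of the coarse problem. The next lemma describes its action when the homogenized coarse problem has a compactly supported solution.

\begin{lemma}\label{lem:step}
Let Assumption \ref{ass:per} hold. Let $U$ be an $X$-valued profile, and suppose that a smooth function $\phi$ supported in $\cK$ satisfies
\begin{equation}\label{eq:hom}
L\phi=D^*R^*U .
\end{equation}
Then $U^+=T_0U+RD\phi$ is an $X$-valued profile with stream function $\phi$, and
\[
\|TJU-JU^+\|\le CH\,\mathcal N,\qquad \mathcal N=\|U\|_{C^1}+\|\phi\|_{C^3}.
\]
\end{lemma}

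\begin{proof}
The function $\tU=E_0^*U+(I-\chi)D\phi$ is a profile with stream function $\phi$, and $E\tU=U^+$. Put $\Sigma=\mathbb AD\phi-R^*U$. Any $V\in\tX$ can be written as $V_0+(I-\chi)G$, with $V_0\in\tX_0$ and $G=\mg V$. Since $(I-\chi)\MM$ is orthogonal to $\tX_0$, at every point $x$ we have
\begin{equation}\label{eq:cell}
\langle\tU,V\rangle-\langle U,EV\rangle
=\langle U,EV_0\rangle+\mathbb AD\phi:G-\langle U,EV_0+RG\rangle=\Sigma:\mg V .
\end{equation}
By \eqref{eq:hom}, $D^*\Sigma=0$. By density, $(\Sigma,\nabla w)=0$ for all $w\in\bZ$.

Let $v\in\tZ$. We subtract the zero term $(\Sigma,\nabla Ev)$ and freeze $\tU$, $U$ and $\Sigma$ on each cell. By \eqref{eq:Eloc}, \eqref{eq:sum} and \eqref{eq:J1},
\[
a_h(J\tU,v)-a_h(JU,Ev)=H^2\sum_l\rho_{Hl}(v^l)+O(H\mathcal N\|v\|),
\]
where
\[
\rho_x(w)=a_h^Y(\tU(x),w)-a_h^Y(U(x),Ew)-\Sigma(x):\int_Y\nabla Ew .
\]
Here $w\mapsto Ew|_Y$ involves finitely many subdomains, and we fix a linear extension of it to the product of their spaces.

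The functional $\rho_x$ depends linearly on the pair $(U(x),D\phi(x))\in X\times\MM$. By \eqref{eq:mean} and the algebraic identity \eqref{eq:cell}, it vanishes on the fields of $\tZ_\infty$ with periodic gradient, for every value of this pair. Expanding the pair in a basis and applying Lemma \ref{lem:sbp}, we bound the sum by $CH\mathcal N\|v\|$. Hence $\|J\tU-E^*JU\|\le CH\mathcal N$. Apply $E$, whose norm is at most $\sqrt{\kappa_0}$, and use \eqref{eq:J2}.
\end{proof}

\subsection{The dichotomy}

For the lower bound we need $m$ successive solutions of \eqref{eq:hom} with compact support, and with norms growing at most exponentially in $m$. Write $g_\nu(t)=t^\nu/\nu!$.

\begin{lemma}\label{lem:chain}
Let $\cK_0$ be a compact subset of the interior of $\cK$, and let $\nu\ge0$ be an integer. There is a constant $C$ with the following property. For all $m\ge0$, all $\omega$, and every unit eigenvector $V$ of $T_\omega$ with eigenvalue $\lambda$, there are $X$-valued profiles $U_0,\dots,U_m$, with stream functions $\psi_j$, such that
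\begin{enumerate}
\item[(i)] $L\psi_{j+1}=D^*R^*U_j$ and $U_{j+1}=T_0U_j+RD\psi_{j+1}$ for $j<m$;
\item[(ii)] $\psi_j=\lambda^j\langle V,z_\omega\rangle\,g_\nu(\omega\cdot x)$ near $\cK_0$;
\item[(iii)] $\|U_j\|_{C^1}\le C^{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m'=4m+5$. Convolve the indicator function of a suitable fixed neighbourhood of $\cK_0$ with $m'$ mollifiers of width $c/m'$, as in \cite[Section 1.4]{Ho}. This gives a smooth $\zeta$, supported in $\cK$ and equal to one near $\cK_0$, with $|\partial^\alpha\zeta|\le(Cm')^{|\alpha|}$ for $|\alpha|\le m'$.

The operator $\cB=T_0L+RDD^*R^*$ acts on $X$-valued functions. It has constant coefficients, is homogeneous of order four, and commutes with the scalar operator $L$. Define
\[
W=d_\omega^{-m}\,\zeta\,g_{\nu+4m+2}(\omega\cdot x)\,V,\qquad
U_j=L^{m-j}\cB^{j+1}W,\qquad
\psi_j=D^*R^*L^{m-j}\cB^jW .
\]
Then $U_j=T_0L^{m-j+1}\cB^jW+RD\psi_j$. This shows that $\mg U_j=D\psi_j$ and gives the second identity in (i). The first is immediate. By \eqref{eq:ridge},
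\[
\cB\big(g(\omega\cdot x)V\big)=d_\omega g^{(4)}T_\omega V=\lambda d_\omega g^{(4)}V ,
\]
and (ii) follows.

For (iii), let $|x|\le r_0$ on $\Omega$, and consider a derivative $\partial^\gamma$ of $\zeta\,g_{\nu+4m+2}(\omega\cdot x)$ with $|\gamma|\le m'$. In Leibniz' formula, the nonzero term containing $\partial^\alpha\zeta$ has a second factor bounded by $r_0^i/i!$, where $i=\nu+4m+2-|\gamma|+|\alpha|$. Since $|\alpha|\le i+3$, the product is at most
\[
(Cm')^{i+3}\,r_0^i/i!\le(Cm')^3e^{Cm'r_0}.
\]
The binomial coefficients sum to at most $2^{m'}$, and $d_\omega$ is bounded below. So all derivatives of $W$ up to order $m'$ are bounded by $C^{m+1}$. Finally, $L^{m-j}\cB^{j+1}$ has order $m'-1$, and the norms of its coefficients sum to at most $C^{m+1}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:per} hold.
\begin{enumerate}
\item[(a)] Suppose that the configuration is isospectral, and let $m_0$ be the number of distinct nonzero eigenvalues of $T_\omega$. Then $e_{m_0}\to0$ as $H\to0$, for every $f\in[L^2(\Omega)]^2$.
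\item[(b)] Suppose that it is not isospectral. Let $f\in[L^2(\Omega)]^2$ be any load such that $\rot f$ is nonzero and has compact support in $\Omega$. There are $q\in(0,1)$ and $H_0>0$, depending on $f$ but not on $m$ or $H$, such that
\[
e_m\ge q^{m+1}\qquad\text{whenever }H\le H_0\text{ and }H\le q^{m+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (a).} Let $\mathcal S$ be the space of linear maps $\MM\to X$ spanned by the inclusion $B_0$ and by the maps $T_0^jR$, $j\ge0$. By Lemma \ref{lem:iso} and $\langle G_\omega,z_\omega\rangle=1$, the number
\[
\gamma(B)=d_\omega^{-1}\langle BG_\omega,z_\omega\rangle,\qquad B\in\mathcal S,
\]
is independent of $\omega$. By \eqref{eq:ridge}, the operators $D^*R^*BD$ and $\gamma(B)L$ have the same symbol, so they coincide.

Define $B_{j+1}=T_0B_j+\gamma(B_j)R\in\mathcal S$, and fix $\psi\in C_c^\infty(\Omega)$. Lemma \ref{lem:step} applies successively to $U=B_jD\psi$ and $\phi=\gamma(B_j)\psi$, with $U^+=B_{j+1}D\psi$. For each fixed $j$ it gives
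\begin{equation}\label{eq:Bj}
\|T^jJ(D\psi)-J(B_jD\psi)\|=O(H).
\end{equation}

By induction, $B_jG_\omega=T_\omega^jG_\omega$. Let $\Phi=\sum_j\Phi_j\lambda^j$ be the polynomial of degree $m_0$ with $\Phi(0)=1$ that vanishes at the nonzero eigenvalues. The kernel of $T_\omega$ is $\MM\cap z_\omega^\perp=\MM\cap G_\omega^\perp$, which is orthogonal to $G_\omega$. Hence $\Phi(T_\omega)G_\omega=0$. The matrices $G_\omega$ span $\MM$, so $\sum_j\Phi_jB_j=0$.

By \eqref{eq:Bj}, $\|\Phi(T)I_h\curl\psi\|=O(H)$. The operators $\Phi(T)$ are uniformly bounded. Also $\bar u_h\to u$ and $I_h\curl\psi\to\curl\psi$ in $H^1$, where the first limit uses \eqref{eq:uI}. Therefore
\[
\limsup_{H\to0}e_{m_0}\le C\,|u-\curl\psi|_1 ,
\]
with $C$ independent of $\psi$. The right side can be made arbitrarily small.

\medskip\noindent
\textit{Part (b), choice of an interval.} Let $F=\rot f$ and $\cK_0=\operatorname{supp}F$, and choose $\cK$ with $\cK_0$ in its interior. The functions $g_\nu(\omega\cdot x)$ span the polynomials, and a nonzero compactly supported distribution cannot annihilate all polynomials. Hence there is $\nu$ such that
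\[
\mu(\omega)=F\big(g_\nu(\omega\cdot x)\big)
\]
is not identically zero. Being a homogeneous polynomial, $\mu$ has finitely many zeros on the unit circle.

The ordered eigenvalues of $T_\omega$ are continuous in $\omega$, and one of them, $\lambda_*(\omega)$, is not constant. Choose a compact interval $\mathcal I$ of positive length in its range, which avoids the spectrum of $T_0$ and the values of $\lambda_*$ at the zeros of $\mu$. For each $\lambda\in\mathcal I$, choose $\omega$ with $\lambda_*(\omega)=\lambda$ and a corresponding unit eigenvector $V$.

The function $|\mu|$ is bounded below on the compact set $\lambda_*^{-1}(\mathcal I)$. The equation $(\lambda-T_0)V=d_\omega^{-1}\langle V,z_\omega\rangle z_\omega$ bounds $|\langle V,z_\omega\rangle|$ below. Thus
\begin{equation}\label{eq:overlap}
b_\lambda=\langle V,z_\omega\rangle\,\mu(\omega)\qquad\text{satisfies}\qquad|b_\lambda|\ge c>0\quad\text{on }\mathcal I .
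\end{equation}

\medskip\noindent
\textit{Part (b), the test function.} In the rest of the proof, $A\ge1$ is a large constant, independent of $m$, $H$ and $\lambda$. Take the profiles $U_j$ of Lemma \ref{lem:chain}. By Lemma \ref{lem:step},
\[
\|T^jJU_0-JU_j\|\le\sum_{i<j}\kappa_0^{\,j-1-i}\|TJU_i-JU_{i+1}\|\le HC^{m+1},\qquad j\le m .
\]
By \eqref{eq:load}, \eqref{eq:uI}, \eqref{eq:J1} and \eqref{eq:J2},
\[
a_h(\bar u_h,JU_j)=(f,\curl\psi_j)+O(HC^{m+1}).
\]
Property (ii) gives $(f,\curl\psi_j)=F(\psi_j)=\lambda^jb_\lambda$. Since $T$ is self-adjoint, we obtain
\begin{equation}\label{eq:test}
\big|a_h(T^j\bar u_h,JU_0)-\lambda^jb_\lambda\big|\le HA^{m+1}\quad(j\le m),\qquad\|JU_0\|\le A^{m+1}.
\end{equation}
These bounds hold for $H\le H_0$, where $H_0$ depends on $\cK$ and not on $m$.

\medskip\noindent
\textit{Part (b), conclusion.} Let $\Phi=\sum_{j\le m}\Phi_j\lambda^j$ with $\Phi_0=1$, and put $|\Phi|=\sum_j|\Phi_j|\ge1$. Expansion in the Chebyshev polynomials of $\mathcal I$ gives $|\Phi|\le C^{m+1}\max_{\lambda\in\mathcal I}|\Phi(\lambda)|$. By \eqref{eq:overlap}, there is $\lambda\in\mathcal I$ with $|\Phi(\lambda)b_\lambda|\ge A^{-(m+1)}|\Phi|$. For this $\lambda$, \eqref{eq:test} yields
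\[
A^{m+1}\|\Phi(T)\bar u_h\|\ge\big|a_h(\Phi(T)\bar u_h,JU_0)\big|\ge\big(A^{-(m+1)}-HA^{m+1}\big)|\Phi| .
\]
Set $q=1/(2A^2)$. If $H\le q^{m+1}$, then $\|\Phi(T)\bar u_h\|\ge\frac12A^{-2(m+1)}\ge q^{m+1}$. The claim follows from \eqref{eq:em}.
\end{proof}

\section{Checking the spectral condition}

In the main examples, the alternative in Theorem \ref{thm:main} can be decided without computing the cell matrices.

\begin{proposition}\label{prop:cases}
Consider a reference configuration.
\begin{enumerate}
\item[(i)] If its coarse space contains $\cC_1$, it is isospectral.
\item[(ii)] If the whole configuration, including the lattice, the mesh, the forms and the coarse space, is invariant under a rotation by $2\pi/3$, it is isospectral.
\item[(iii)] If its subdomains are the cells of a parallelogram grid and its coarse space is $\cC_0$, it is not isospectral, for any periodic mesh, degree and stabilization.
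\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:patch}, $\chi=0$. Then $d_\omega=1$, $z_\omega=G_\omega$ and $T_0z_\omega=0$, and Lemma \ref{lem:iso} applies.

(ii) Let $Q$ be the rotation, centred at the origin. The map $V\mapsto QV(Q^{-1}\cdot)$ is an isometry of $\tX$. It preserves $\tX_0$, commutes with $E$, and sends $G_\omega$ to $G_{Q\omega}$. The quantities in Lemma \ref{lem:iso} are therefore invariant under $\omega\mapsto Q\omega$. They are homogeneous quartic polynomials in $\omega$, so as functions of the angle they contain only the frequencies $0,\pm2,\pm4$. Invariance leaves only the frequency zero.

(iii) Let $n_1,n_2$ be the normals to the two families of edges. For $V\in\tX_0$, let $\ell_j(V)$ be the sum of $\int_e[V]\cdot n_j^\perp$ over the classes of edges with normal $n_j$. Periodic sums of tangential bubble jumps show that $\ell_1$ and $\ell_2$ are linearly independent. So are their Riesz representatives $V_1,V_2\in\tX_0$.

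Admissible jumps have zero flux, so \eqref{eq:patch} gives $\langle G,V\rangle=\sum_j(n_j^\perp\cdot Gn_j)\,\ell_j(V)$. Hence
\[
\chi G_\omega=(\omega\cdot n_1)^2\,V_1+(\omega\cdot n_2)^2\,V_2 .
\]
Suppose that $d_\omega$ is constant. For $\xi\in\R^2$, use the coordinates $a=\xi\cdot n_1$ and $b=\xi\cdot n_2$. By homogeneity, $|a^2V_1+b^2V_2|$ is a multiple of $|\xi|^2$, and so it is a quadratic form in $(a,b)$. It is even in $a$, so it equals $a^2|V_1|+b^2|V_2|$. Equality in the triangle inequality forces $V_1$ and $V_2$ to be parallel, a contradiction. Now apply Lemma \ref{lem:iso}.
\end{proof}

Case (ii) includes an equilateral triangle divided into congruent equilateral subdomains, with symmetric meshes and forms, and with the coarse space $\cC_0$. There the preconditioner has the defect described in Theorem \ref{thm:min}, but a bounded number of PCG steps removes it in the limit. So the logarithmic lower bound cannot extend to all shape regular partitions.

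The defect itself disappears only if the constraints of $\cC_1$ are imposed.

\begin{proposition}\label{prop:nec}
Let Assumption \ref{ass:per} hold, and suppose that the reference coarse space does not contain $\cC_1$. Then $\liminf_{H\to0}\|(I-T)u_h\|>0$ for every $f\in[L^2(\Omega)]^2$ with $u\ne0$.
\end{proposition}

\begin{proof}
Some admissible jump $g$ on some reference edge $e$ has $\Xi=\int_eg\otimes n\ne0$. This matrix is trace free, because $g$ has zero flux. Let $V\in\tX_0$ be the sum of the translates of $w^{e,g}$. Then $EV=0$, and $\langle G,V\rangle=G:\Xi$ by \eqref{eq:patch}.

For $\eta\in C_c^\infty(\Omega)$, the function $\eta V$ is a profile, and $\|EJ(\eta V)\|=O(H)$ by \eqref{eq:J2}. Approximating $u_h$ by fields $J(D\psi)$ and using \eqref{eq:J1}, we find
\[
a_h(P^*u_h,J(\eta V))=a_h(u_h,J(\eta V))+O(H)\longrightarrow\int_\Omega\eta\,\nabla u:\Xi .
\]
Suppose that $\|(I-T)u_h\|\to0$ along a subsequence. Then $\|P^*u_h\|\to0$ by \eqref{eq:T}, so $\nabla u:\Xi=0$. The Fourier transform of $u$, extended by zero, then satisfies $\hat u(\xi)\cdot\xi=\hat u(\xi)\cdot\Xi\xi=0$. As $\Xi$ is not a multiple of the identity, $\xi$ and $\Xi\xi$ are independent for almost every $\xi$. Hence $u=0$.
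\end{proof}

We finally specialize to the usual weak scalability test.

\begin{corollary}\label{cor:square}
Divide the unit square into $N=H^{-2}$ square subdomains, all carrying scaled copies of one mesh and of its local forms, and let $k=2$. Suppose that $f\in[H^1(\Omega)]^2$, that $u\in[H^3(\Omega)]^2$, and that $\rot f$ is nonzero with compact support in $\Omega$. Then, as $N\to\infty$:
\begin{enumerate}
\item[(i)] with $\cC_1$, $e_1=O(h)$;
\item[(ii)] with $\cC_2$, $e_1=O(h^2)$, the order of the discretization error in \eqref{eq:conv};
\item[(iii)] with $\cC_0$, for any fixed $C_0,s>0$, the first $m$ with $e_m\le C_0h^s$ lies between $c\log N$ and $C\log N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $H/h$ is fixed, so $\kappa$ is bounded by \eqref{eq:kappa}. Theorem \ref{thm:one} gives (i) and (ii). By Proposition \ref{prop:cases}(iii) and Theorem \ref{thm:main}(b), the inequality $e_m\le C_0h^s$ implies $q^{m+1}\le\max\{H,C_0h^s\}$ for small $H$. This is the lower bound in (iii). The upper bound is the standard conjugate gradient estimate.
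\end{proof}

\section{Conclusions}

The tangential edge average of \cite{BS} has an effect that the condition number bound does not show. For shape regular subdomains with straight edges and bounded $H/h$, it makes one BDDC step asymptotically exact at every fixed load. In periodic configurations, the moments $\int_ev\otimes n$ are also necessary for a single application of the preconditioner to have this property. Without them, the spectra of the cell matrices decide whether PCG can compensate in a bounded number of steps. It can under threefold symmetry, and with the minimal coarse space it cannot on square subdomains.

Our results concern the velocity error in the energy norm, in exact arithmetic and for constant viscosity. The logarithmic lower bound requires periodicity and a compactly supported $\rot f$, and its constants depend on the load and on $H/h$. The experiments in \cite{BS} stop on a relative residual and use a load whose curl is not compactly supported. They motivated the question, but the theorems do not predict their iteration counts, and we have made no new computations.

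\end{document}
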